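# A Short Proof of the Convergence Rates of Multiscale Change-point Segmentation

Claude

*Autonomous unpublished manuscript*

## Summary

A multiscale change-point segmentation estimator is a step function with the fewest jumps among those that pass a family of local tests. Guo (2017) derived its $L^p$ convergence rates for bounded step functions and for approximation classes. We obtain both rates, almost surely and in every moment, from one elementary pathwise oracle inequality. We assume independent sub-Gaussian noise with scale $\sigma$, a normal system of intervals, scale penalties bounded by $\delta\sqrt{\log n}$, estimated jumps on the sampling grid, and a threshold $a\sqrt{\log n}$ with $a>\delta+2\sigma$. This covers all thresholds of that form in the original theorems.

The original theorems also admit a quantile threshold. For deterministic penalties and a level between two negative powers of $n$, we prove the rate for step functions in this case too, and the rate for approximation classes when the noise is Gaussian. Counterexamples show that the unrestricted quantile statement is false.

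## 1 Introduction

Consider the observations

$$y_i=f(i/n)+\xi_i,\qquad i=0,\dots,n-1,\tag{1.1}$$

of a càdlàg function $f$ on $[0,1)$ in independent, centered, sub-Gaussian noise. Segmentation methods fit a step function to these data, whether or not $f$ is one. Theorems 3.1.4 and 3.2.1 of Guo (2017) bound the resulting $L^p$-loss, first for step functions and then for functions that are well approximated by them. We address two questions.

(i) Can one short argument give both theorems, for all losses and both modes of convergence?

(ii) Which property of the threshold does such an argument need?

### 1.1 Methodology

The estimator has no more jumps than any function that passes the tests. The original proof uses this on the event that the noise is small on every interval. It then treats the complementary event separately.

We instead build a competitor that passes the tests for *every* outcome of the noise. Start from any step function $g$ and repair it wherever it fails. Each repair costs a bounded number of jumps. It is charged either to the squared distance between $g$ and the signal, or to an interval on which the noise is large. The number of disjoint intervals of the second kind has a geometric tail.

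The result is a bound of the form

$$\text{squared error}\ \le\ C X_n^3\,\bigl(\text{squared error of } g+\log n\cdot\text{number of segments of } g\bigr),$$

where $X_n$ depends only on the noise, has bounded moments, and is almost surely bounded. The rates follow by choosing $g$.

### 1.2 Related work

The estimators generalize SMUCE (Frick et al., 2014), and normal systems go back to Nemirovski (1985). The closest work is Guo (2017) and its journal version, Li et al. (2019). The latter observes cell averages, allows approximation in integral norms, and also gives oracle inequalities for segmentation and approximation. From Guo's proof we keep the comparison of two step functions on their common partition. The idea of spreading the squared approximation error over the pieces of a competitor is, as we recall it, already used in the appendix of Li et al. (2019).

For Gaussian step signals, Pein et al. (2017, Theorem 3.4 of the arXiv version) show that the number of superfluous jumps of a related estimator has a geometric tail; see also Sieling (2014). We adapt that idea to misspecified signals. Oracle inequalities of the above shape are familiar for jump-penalized least squares (e.g. Fan and Guan, 2018). Boysen et al. (2009) obtained the $L^2$ rates over approximation spaces for that method. None of these results is used in our proofs.

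### 1.3 Main results

Work under Assumption 1 below, with estimated jumps on the sampling grid. For the threshold $a\sqrt{\log n}$ with $a>\delta+2\sigma$, Theorem 3.2.1 gives both of Guo's rates for all $0<p<\infty$, almost surely and in every moment. The original condition for the $r$-th moment is $a\ge\delta+\sigma\sqrt{2r+4}$, with strict inequality for approximation classes. Our threshold does not depend on $r$, and the supremum over signals may be taken inside the expectation.

The proof occupies Sections 3.1 and 3.2. It has no exceptional event to integrate over, no division into long and short segments, and no separate analysis of the two function classes. The exponent $p$ enters only through one interpolation inequality.

Section 3.3 treats the quantile threshold, for which the original statements need correction. With deterministic penalties and a level $\beta$ satisfying $n^{-R}\le\beta=O(n^{-\rho})$ for some $R,\rho>0$, the rate for step functions holds. The rate for approximation classes holds if, in addition, the noise is i.i.d. Gaussian. It can fail for Rademacher noise, and also for Gaussian noise with random penalties (Example 3.3.2).

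Section 2 fixes the setting, Section 3 contains the proofs, and Section 4 concludes.

## 2 Mathematical methodology

### 2.1 Model and notation

In (1.1) we assume $\mathbf E e^{u\xi_i}\le e^{u^2\sigma^2/2}$ for all $u\in\mathbb R$. The noise may depend on $n$, and nothing is assumed about its joint law for different $n$. Put

$$\mu_i=f(i/n),\qquad \lambda=\sqrt{\log n}.$$

We identify the index $i$ with the *cell* $[i/n,(i+1)/n)$, and a vector $v\in\mathbb R^n$ with the corresponding step function. Its *segments* are its maximal intervals of constancy, and $K(v)$ is their number. The Euclidean norm is $\|v\|$, so $\|v\|^2=n\|v\|_{L^2}^2$. For an interval $I$ of indices, let

$$v(I)=\frac1{\sqrt{\#I}}\sum_{i\in I}v_i,\qquad \|v\|_I^2=\sum_{i\in I}v_i^2 .$$

By the Cauchy–Schwarz inequality, $|v(I)|\le\|v\|_I$.

Let $Z=\max_I|\xi(I)|$. There are at most $n^2$ intervals, and each $\xi(I)$ is sub-Gaussian with scale $\sigma$. The Chernoff bound therefore gives

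$$\mathbf P\{Z>u\lambda\}\le 2n^{2-u^2/(2\sigma^2)},\qquad u>0.\tag{2.1}$$

Throughout, $n$ is sufficiently large, and $C$ denotes nonrandom constants that do not depend on $n$ or on the signal within its class.

### 2.2 Multiscale change-point segmentation

Fix a system $\mathcal I$ of intervals with endpoints on the grid, a threshold $q$, and scale penalties $s_I$. The penalties may be random and may depend on the data and on the candidate. A candidate $h\in\mathbb R^n$ is *feasible* if

$$|(y-h)(I)|\le q+s_I\qquad\text{for every } I\in\mathcal I\text{ on which } h\text{ is constant}.\tag{2.2}$$

The estimator $\hat f_n$ is any feasible vector that minimizes $K$. Its jumps thus lie on the grid, as in Guo (2017, Section 4.1). Remark 3.2.3 deals with jumps off the grid.

**Assumption 1.** There are constants $c>1$ and $\delta>0$ such that:

(i) $\mathcal I$ is $c$-normal. That is, it contains every cell, and each interval of length greater than $c/n$ contains a member of $\mathcal I$ at least $1/c$ times as long.

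(ii) $|s_I|\le\delta\lambda$ for all $I\in\mathcal I$, outside a null set which we discard.

By (i), *every* interval $S$ of indices contains some $I\in\mathcal I$ with $\#I\ge\#S/c$. When $\#S\le c$, a single cell will do.

We use only the following property of the threshold.

**Definition 2.2.1.** The threshold has *margin* $\eta\ge0$ if there are constants $A,\kappa>0$ and nonrandom numbers $t_I=t_{I,n}\ge0$ such that, for all large $n$,

$$t_I+\eta\lambda\le q+s_I\le A\lambda\quad(I\in\mathcal I),\qquad \mathbf P\{|\xi(I)|>t_I\text{ for some }I\in\mathcal I\}\le n^{-\kappa}.$$

The threshold $q=a\lambda$ with $a>\delta+2\sigma$ has a positive margin. To see this, choose $b\in(2\sigma,a-\delta)$, put $t_I=b\lambda$, $\eta=a-\delta-b$ and $A=a+\delta$, and apply (2.1).

### 2.3 Approximation space

Let $\mathcal S_L(k)$ be the class of right-continuous step functions on $[0,1)$ that are bounded by $L$ and have at most $k$ jumps, at arbitrary locations. Let $\Gamma_k(f)$ be the infimum of $\|f-g\|_{L^\infty}$ over right-continuous step functions $g$ with at most $k$ jumps. For $\gamma,L>0$, put

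$$\mathcal A_L^\gamma=\bigl\{f\text{ càdlàg}:\ \|f\|_{L^\infty}\le L,\ \ \Gamma_k(f)\le Lk^{-\gamma}\text{ for all }k\ge1\bigr\}.$$

## 3 Theory

### 3.1 An oracle inequality

**Theorem 3.1.1.** *Let Assumption 1 hold, and let the threshold have margin $\eta>0$. There are random variables $X_n\ge1$, depending only on the noise, such that*

$$\limsup_{n\to\infty}\mathbf E X_n^r<\infty\ \text{ for all } r>0,\qquad \limsup_{n\to\infty}X_n\le C\ \text{ a.s.,}\tag{3.1}$$

*and the following holds for all large $n$ and all $\mu,g\in\mathbb R^n$. The estimator exists, and every choice of it satisfies*

$$\|\hat f_n-\mu\|_\infty\le CX_n\lambda,\qquad \|\hat f_n-\mu\|^2\le CX_n^3\bigl(\|\mu-g\|^2+K(g)\log n\bigr).\tag{3.2}$$

*If the margin is $\eta=0$, the same holds for $g=\mu$.*

*Proof.* Call $I\in\mathcal I$ *noisy* if $|\xi(I)|>t_I$. Let $N$ be the largest number of pairwise disjoint noisy intervals, and set

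$$X_n=\max\{1,\ N,\ Z/\lambda\}.$$

(i) *Number of segments.* We show that

$$K(\hat f_n)\le 5\Bigl(K(g)+N+\frac{\|\mu-g\|^2}{\eta^2\lambda^2}\Bigr),\tag{3.3}$$

where the last term is omitted if $g=\mu$.

Call $I\in\mathcal I$ *violated* if $|(y-g)(I)|>t_I+\eta\lambda$. Since $y-g=\xi+(\mu-g)$, a violated interval is noisy or has $\|\mu-g\|_I>\eta\lambda$. Cut the indices into blocks from left to right, closing a block as soon as it contains a violated interval or reaches the end of a segment of $g$. The blocks are disjoint, so their number is at most the expression in parentheses in (3.3).

In each block, replace $g_i$ by $y_i$ at the first and at the last index where the two differ, if there are any. The resulting vector $h$ has at most five segments per block. It remains to check that $h$ is feasible.

Let $h$ be constant on $I\in\mathcal I$. If $h=y$ on $I$, then (2.2) holds because $q+s_I\ge0$. Otherwise $I$ contains an index $j$ with $h_j\ne y_j$. This index lies strictly between the two modified indices of its block, and at both of them $h$ differs from $h_j=g_j$. Hence all of $I$ lies strictly between them. So $h=g$ on $I$, and $I$ is not violated, or the block would have closed earlier. This gives (2.2) and proves (3.3).

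(ii) *Estimation error.* Put $B=A\lambda+Z\le(A+1)X_n\lambda$. If $\hat f_n$ is constant on $I\in\mathcal I$, then feasibility gives

$$|(\hat f_n-\mu)(I)|\le B.$$

Taking $I$ to be a cell proves the first bound in (3.2).

The jumps of $\hat f_n$ and $g$ cut the indices into at most $K(\hat f_n)+K(g)$ intervals $S$, on each of which both vectors are constant. Choose $I\in\mathcal I$ inside $S$ with $\#I\ge\#S/c$. Then

$$\|\hat f_n-g\|_S\le\sqrt c\,|(\hat f_n-g)(I)|\le\sqrt c\,\bigl(B+\|\mu-g\|_S\bigr).$$

Squaring and summing over $S$ gives

$$\|\hat f_n-g\|^2\le 2c\,B^2\bigl(K(\hat f_n)+K(g)\bigr)+2c\,\|\mu-g\|^2.\tag{3.4}$$

Insert (3.3) and $N\le X_n\le X_nK(g)$. The triangle inequality then yields the second bound in (3.2).

(iii) *Size of $X_n$.* For $m\ge1$, let $\tau$ be the least $j$ such that $\{0,\dots,j\}$ contains $m$ disjoint noisy intervals, with $\tau=\infty$ if $N<m$. The event $\{\tau=j\}$ depends only on $\xi_0,\dots,\xi_j$. If $N\ge m+1$, some noisy interval lies to the right of $\tau$. By independence,

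$$\mathbf P\{N\ge m+1\}\le n^{-\kappa}\,\mathbf P\{N\ge m\}.$$

Hence $\mathbf P\{N\ge m\}\le n^{-\kappa m}$. Together with (2.1), this gives $\mathbf P\{X_n>u\}\le3n^{-\kappa u}$ for all $u$ above a constant. This tail bounds every moment uniformly in $n$, and it is summable in $n$ for a large fixed $u$. The Borel–Cantelli lemma completes the proof of (3.1). □

### 3.2 Convergence rates for step functions and beyond

**Theorem 3.2.1.** *Assume model (1.1) and Assumption 1. Let $\hat f_n$ be any estimator from Section 2.2 with threshold $q=a\sqrt{\log n}$, where $a>\delta+2\sigma$. Let $0<p,r<\infty$ and $\omega=\min\{1/2,1/p\}$.*

*(i) For any $L>0$ and any nonnegative integers $k_n$,*

$$\sup_{f\in\mathcal S_L(k_n)}\|\hat f_n-f\|_{L^p}^r=O\Bigl(\Bigl(\frac{2k_n+1}{n}\Bigr)^{\omega r}(\log n)^{r/2}\Bigr).$$

*(ii) For any $\gamma,L>0$,*

$$\sup_{f\in\mathcal A_L^\gamma}\|\hat f_n-f\|_{L^p}^r=O\Bigl(n^{-\frac{2\gamma}{2\gamma+1}\omega r}\,(\log n)^{\frac{\gamma+(1/2-1/p)_+}{2\gamma+1}r}\Bigr).$$

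*Both bounds hold almost surely and in expectation. More precisely, each left side is at most $CX_n^{3r/2}$ times the stated rate, with $X_n$ as in (3.1).*

*Proof.* Let $|f|\le L$, and let $g$ be a step function with at most $k$ jumps and $\|f-g\|_{L^\infty}\le\varepsilon$. The vector $(g(i/n))_i$ has at most $k+1$ segments and differs from $\mu$ by at most $\varepsilon$ in each coordinate. Moreover, $|f-\mu|\le2\varepsilon$ on the cells where $g$ is constant, and $|f-\mu|\le2L$ on the at most $k$ other cells. Theorem 3.1.1 therefore gives

$$\|\hat f_n-f\|_{L^\infty}\le CX_n\lambda,\qquad \|\hat f_n-f\|_{L^2}^2\le CX_n^3\Bigl(\varepsilon^2+\frac{(k+1)\log n}{n}\Bigr).$$

On $[0,1)$ we have $\|v\|_{L^p}\le\|v\|_{L^2}^{2\omega}\|v\|_{L^\infty}^{1-2\omega}$. This is Jensen's inequality for $p\le2$, and follows from $|v|^p\le v^2\|v\|_{L^\infty}^{p-2}$ for $p>2$. Hence

$$\|\hat f_n-f\|_{L^p}\le CX_n^{3/2}\sqrt{\log n}\,\Bigl(\frac{\varepsilon^2}{\log n}+\frac{k+1}{n}\Bigr)^{\omega}.\tag{3.5}$$

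For (i), take $g=f$, $k=k_n$ and $\varepsilon=0$.

For (ii), take $k=\lceil(n/\log n)^{1/(2\gamma+1)}\rceil$ and $\varepsilon=2Lk^{-\gamma}$. The expression in parentheses in (3.5) is then $O\bigl(n^{-2\gamma/(2\gamma+1)}(\log n)^{-1/(2\gamma+1)}\bigr)$. The resulting exponent of $\log n$ is

$$\frac12-\frac{\omega}{2\gamma+1}=\frac{\gamma+(1/2-1/p)_+}{2\gamma+1}.$$

Both modes of convergence now follow from (3.1). □

**Remark 3.2.2 (Cell averages).** Li et al. (2019) observe $\mu=\Pi f$, where $\Pi$ averages over cells, and allow $\Gamma_k$ to be measured in $L^2$ or a stronger norm. Theorem 3.2.1 holds in that setting too.

Let $g$ have at most $k$ jumps, with $\|f-g\|_{L^2}\le\varepsilon$. By truncation we may assume $|g|\le L$. Since $\Pi$ is the orthogonal projection onto the step functions on the grid,

$$K(\Pi g)\le2k+1,\qquad\|\mu-\Pi g\|_{L^2}\le\varepsilon,\qquad\|f-\mu\|_{L^2}\le\|f-\Pi g\|_{L^2}\le\varepsilon+2L\sqrt{k/n}.$$

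Applying (3.2) to $\Pi g$ gives (3.5) again, for every $p$.

**Remark 3.2.3 (Jumps off the grid).** If one minimizes over all step functions, a solution may have a segment containing no whole cell. For example, two adjacent outliers escape all tests when a jump is placed inside each of their cells. The value on such a segment is unconstrained, so no bound can hold for all solutions.

Theorem 3.2.1 does hold for every solution with a whole cell in each segment, a property that the original proofs use implicitly. Indeed, (3.3) is unchanged. Each value of $\hat f_n$ is within $B$ of some $\mu_i$, so $|\hat f_n-f|\le B+2L$. The cells with a jump of $\hat f_n$ in their interior thus contribute at most $K(\hat f_n)(B+2L)^2/n$ to the squared $L^2$-loss. The proof of (3.4) applies to the remaining cells.

### 3.3 Quantile thresholds

For penalties that do not depend on the candidate, put

$$W=\max_{I\in\mathcal I}\bigl(|\xi(I)|-s_I\bigr),\qquad q(\beta)=\inf\{u:\mathbf P\{W\le u\}\ge1-\beta\}.$$

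Guo (2017) states both rates also for $q=q(\beta)$ with $\beta=O(n^{-r})$. By Theorem 3.1.1, it is enough to find a margin.

**Theorem 3.3.1.** *Assume model (1.1) and Assumption 1 with deterministic penalties. Let $q=q(\beta)$, where $n^{-R}\le\beta=O(n^{-\rho})$ for some $R,\rho>0$. Then conclusion (i) of Theorem 3.2.1 holds for all $0<p,r<\infty$. If the $\xi_i$ are i.i.d. $N(0,\sigma^2)$, so does conclusion (ii).*

*Proof.* (i) *Step functions.* Since $W\le Z+\delta\lambda$, inequality (2.1) gives $q\le(\delta+\sigma\sqrt{2R+6})\lambda$. Put $t_I=q+s_I$. Some interval is noisy exactly when $W>q$, which has probability at most $\beta$. In particular all $t_I\ge0$. So the threshold has margin $0$. This suffices, because the proof of Theorem 3.2.1(i) uses (3.2) only with $g=\mu$.

(ii) *Gaussian noise.* We may assume $\rho\le1$. We use the standard device of partially resampling a Gaussian vector. Let $\zeta$ be an independent copy of $\xi$, and put

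$$\theta=\sqrt\rho/6,\qquad \xi'=\sqrt{1-\theta^2}\,\xi+\theta\zeta .$$

Then $\xi'$ has the law of $\xi$. Let $W'$ be the corresponding maximum.

Given $\xi$, choose $I$ attaining $W$, and let $e$ be the sign of $\xi(I)$. The event $e\zeta(I)>\sigma\sqrt\rho\,\lambda$ has conditional probability

$$\pi_n=\mathbf P\{N(0,1)>\sqrt{\rho\log n}\}=n^{-\rho/2+o(1)}.$$

If it occurs and $Z\le3\sigma\lambda$, then $\sqrt{1-\theta^2}\ge1-\theta^2$ gives

$$W'\ge W-3\theta^2\sigma\lambda+\theta\sigma\sqrt\rho\,\lambda=W+\eta\lambda,\qquad\eta:=\sigma\rho/12.$$

Consequently $\pi_n\,\mathbf P\{W>q-\eta\lambda,\ Z\le3\sigma\lambda\}\le\mathbf P\{W'>q\}\le\beta$. By (2.1),

$$\mathbf P\{W>q-\eta\lambda\}\le\beta/\pi_n+2n^{-5/2}\le n^{-\rho/3}$$

for large $n$. Thus the numbers $t_I=q+s_I-\eta\lambda$ are nonnegative and give the positive margin $\eta$. The proof of Theorem 3.2.1 now applies unchanged. □

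The next example shows that the quantile case of Guo (2017, Theorem 3.2.1) is false as stated.

**Example 3.3.2.** Let the $\xi_i$ be i.i.d., either Rademacher or standard normal. Take $\beta=n^{-r}$ and $\delta=\sqrt{2r+6}$, and put

$$s_{\{i\}}=\min\{|\xi_i|,\delta\lambda\},\qquad s_I=\delta\lambda\quad\text{if }\#I>1.$$

For Rademacher noise these penalties are deterministic. We always have $W\ge0$, with equality when $Z\le\delta\lambda$. By (2.1), the latter event fails with probability at most $2n^{-r-1}\le\beta$. So $q(\beta)=0$.

Let $f(x)=Ln^{-\gamma}(-1)^{\lfloor nx\rfloor}$, which lies in $\mathcal A_L^\gamma$. If $(-1)^j\xi_j>0$, the test on cell $j$ forces $(-1)^jh_j>0$ for every feasible $h$. Let $D$ be the set of $i\in\{1,\dots,n-2\}$ such that $(-1)^j\xi_j>0$ for $j=i-1,i,i+1$. Each $i\in D$ is then a segment of every feasible vector.

Take any solution and reset its value to $y_i$ at each $i\in D$. The segments and feasibility are preserved, so the result is again a solution. It satisfies

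$$\|\hat f_n-f\|_{L^p}^p\ge\frac1n\sum_{i\in D}|\xi_i|^p\longrightarrow\frac18\,\mathbf E|\xi_0|^p>0$$

in probability. This estimator is not even uniformly consistent on $\mathcal A_L^\gamma$.

**Remark 3.3.3 (The other restrictions).** Some lower bound on $\beta$ is necessary. For Gaussian noise and $\beta=e^{-n^2}$, the threshold has order $n$. The estimator is then constant with probability tending to one.

For step functions, random penalties that do not depend on the candidate can be allowed to the following extent. Suppose that $n^{-R}\le\beta=O(n^{-r})$ and that a solution exists.

- On $\{W\le q\}$ the vector $\mu$ is feasible, so $K(\hat f_n)\le k_n+1$. Then (3.4) with $g=\mu$ gives (3.5) with $\varepsilon=0$, $k=k_n$ and $\max\{1,Z/\lambda\}$ in place of $X_n$.
- On the complement, the bound $|\hat f_n-f|\le B+2L$ and the Cauchy–Schwarz inequality contribute $O(\lambda^r\beta^{1/2})=O((\log n/n)^{r/2})$ to the $r$-th moment.

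So the original bound in expectation holds. By the Borel–Cantelli lemma, so does the almost sure bound if $r>1$.

For $r\le1$ the almost sure bound can fail. In the Rademacher case of Example 3.3.2, take $f=0$, and reset the cell penalties to $0$ on events of probability $\beta/2$ that are independent for different $n$. Still $q(\beta)=0$ for $n\ge4$. These events occur infinitely often, and on each of them $\hat f_n=y$ has loss $1$.

## 4 Discussion and outlook

The two rates are instances of the single inequality (3.2). Minimality enters only through (3.3), so the rates also hold for any feasible vector whose number of segments is within a constant factor of the minimum. The threshold enters only through its margin. Margin zero is enough for step functions, while Example 3.3.2 shows that it need not be enough under misspecification.

We leave two questions open.

(a) Which non-Gaussian noise laws and penalties give the quantile threshold a positive margin?

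(b) Which rates hold on $\mathcal A_L^\gamma$ when the level $\beta$ is held fixed?
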